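# Which Amalgamated Projection Methods Reduce the Residual?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimization procedure of Butnariu, Davidi, Herman and Kazantsev accepts a step of an amalgamated (string-averaging) projection method only if it reduces the residual, the square root of the sum of the squared distances to the $m$ constraint sets. We ask which methods can be relied on to pass such a test. For $m\ge3$ arbitrary closed convex sets, only the Cimmino methods can. Already for consistent problems in $\mathbb R^3$, no other method admits a strict descent function determined by the current point and its $m$ projections. For affine sets, a method that never increases the residual must be *balanced*: its strings, read from the end, arise from independent draws and a stopping rule. The balanced methods are exactly those that converge to a least-squares solution of every affine problem. On affine problems, with equal weights, they increase the residual by at most a factor of order $\log m$, and this order is attained. If no string repeats an index, the methods that never increase the residual on consistent systems of hyperplanes are the balanced ones with strings of length at most two.

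**Index Terms**

Projection method, string averaging, descent function, Cimmino algorithm, least squares, stopping rule, orthogonal series.

## I. INTRODUCTION

Let $C_1,\dots,C_m$, $m\ge2$, be nonempty closed convex subsets of $\mathbb R^n$, with projections $P_1,\dots,P_m$ and intersection $C$. The problem of finding a point of $C$ is *consistent* if $C\ne\emptyset$, and *affine* if each $C_i$ is an affine subspace. Statements about all problems refer to all dimensions $n$.

For a *string* $\omega=(\omega_1,\dots,\omega_p)$ of indices, put $P[\omega]=P_{\omega_p}\circ\dots\circ P_{\omega_1}$. To include underrelaxation we admit the empty string, whose operator is the identity. Since $P_i\circ P_i=P_i$, we take all strings to be *reduced*, meaning that adjacent indices differ. An *amalgamator* $(\Omega,w)$ is a finite set $\Omega$ of strings, in which every index occurs, together with positive weights $w(\omega)$ of sum one. The associated *amalgamated projection method* [3], [6] iterates

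$$\mathbf Px=\sum_{\omega\in\Omega}w(\omega)P[\omega]x. \tag{I.1}$$

If all strings have length at most one, we speak of a *Cimmino method*. It is proved in [3] that, for a consistent problem, $\operatorname{Fix}\mathbf P=C$ and every sequence $\{\mathbf P^kx\}$ converges to a point of $C$, even under summable perturbations.

The algorithm applied to tomography in [3, Section IV] has one more ingredient. It halves the perturbation until the next iterate has a smaller value of

$$\operatorname{Res}(x)=\Big(\sum_{i=1}^m d(x,C_i)^2\Big)^{1/2}. \tag{I.2}$$

For small perturbations to pass this test, the unperturbed step should pass it. For which amalgamators does it do so? When it does not, would some other function of the distances serve? For general convex sets the answer is as follows.

**Theorem 1.** *(a) For a Cimmino method, and for every amalgamator if $m=2$, there is a function $\Phi$ of the distances $d(x,C_i)$ such that $\Phi(\mathbf Px)<\Phi(x)$ for every consistent problem and every $x\notin C$.*

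*(b) Let $m\ge3$ and let $\Omega$ contain a string of length at least two. For every $k_0\in\mathbb N$ there are polyhedra $C_1,\dots,C_m\subseteq\mathbb R^3$ with $C\ne\emptyset$, and points $x,x'\notin C$, such that*

$$\mathbf Px-P_i(\mathbf Px)=x-P_ix\quad\text{for all } i, \tag{I.3}$$

$$d(\mathbf P^kx',C_i)>d(x',C_i)\quad\text{whenever } x'\notin C_i \text{ and } 1\le k\le k_0. \tag{I.4}$$

*Moreover, no function of $(x,P_1x,\dots,P_mx)$, continuous or not, is strictly decreased by $\mathbf P$ at all infeasible points of all consistent problems in $\mathbb R^3$.*

Affine problems, which include those of tomography, allow more methods. Fix positive numbers $\lambda_1,\dots,\lambda_m$ of sum one, and let

$$\operatorname{Res}_\lambda(x)^2=\sum_i\lambda_i\,d(x,C_i)^2,\qquad T=\sum_i\lambda_iP_i. \tag{I.5}$$

For a string $u$, let $W(u)$ be the total weight of the strings of $\Omega$ that end with $u$. For $i\ne u_1$, let $iu$ be the string obtained by placing $i$ in front of $u$; the restriction on $i$ is void if $u$ is empty. We call $(\Omega,w)$ *$\lambda$-balanced* if there are numbers $\nu(u)$ such that

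$$W(iu)=\nu(u)\lambda_i\quad\text{for all } u \text{ and all } i\ne u_1. \tag{I.6}$$

To interpret this, draw indices $i_1,i_2,\dots$ independently with law $\lambda$, and build a string from its end, starting with the empty one. On reaching $u$, stop with a probability that depends on $u$. Otherwise, draw until some $i\ne u_1$ appears, and pass to $iu$. Condition (I.6) says that, given that a string extends beyond $u$, the preceding index is chosen proportionally to $\lambda_i$. Thus it holds exactly when $w$ is the law of the output of such a procedure, the stopping probabilities being $w(u)/W(u)$. If $\tau$ is the number of draws, then

$$\mathbf Px=\mathbb E\,[P_{i_1}\circ\dots\circ P_{i_\tau}x]. \tag{I.7}$$

The index drawn first is applied last.

**Theorem 2.** *The following are equivalent.*

*(a) $(\Omega,w)$ is $\lambda$-balanced.*

*(b) For every affine problem, consistent or not, every sequence $\{\mathbf P^kx\}$ converges to a minimizer of $\operatorname{Res}_\lambda$.*

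*(c) For some $\alpha\in(0,1]$, the operator $(1-\alpha)T+\alpha\mathbf P$ never increases $\operatorname{Res}_\lambda$ on consistent affine problems.*

In particular, balance is necessary for $\mathbf P$ itself never to increase $\operatorname{Res}_\lambda$. The next two theorems show how close it is to being sufficient.

**Theorem 3.** *Suppose that no string of $\Omega$ contains an index twice. Then $\operatorname{Res}_\lambda(\mathbf Px)\le\operatorname{Res}_\lambda(x)$ for all consistent systems of hyperplanes and all $x$ if, and only if, $(\Omega,w)$ is $\lambda$-balanced and its strings have length at most two. In that case the inequality is strict for every affine problem and every $x$ that does not minimize $\operatorname{Res}_\lambda$.*

**Theorem 4.** *There are absolute constants $c_1,c_2>0$ with the following properties. Let $m\ge4$ and $\lambda_i=1/m$ for all $i$.*

*(a) For every $\lambda$-balanced amalgamator, every affine problem, and all $x$ and $k$,*
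$$\operatorname{Res}(\mathbf P^kx)\le c_2(\log m)\operatorname{Res}(x).$$

*(b) There are a $\lambda$-balanced amalgamator, a consistent system of hyperplanes, and $x\notin C$ with*
$$\operatorname{Res}(\mathbf Px)\ge c_1(\log m)\operatorname{Res}(x).$$

The closest earlier result that we know is due to Baillon, Combettes and Cominetti [1]: for $m\ge3$ and dimension at least two, no single function has the limit cycles of the cyclic projection method as its minimizers over $C_1\times\dots\times C_m$ for all choices of the sets. Theorem 1 instead concerns descent on consistent problems, and it decides every amalgamator. Its proof shares with [1] the use of planar examples containing one-point sets. Part (a) is elementary and belongs with the classical results on two sets [9] and on simultaneous projections [10].

String averaging for inconsistent problems is studied in [7] and [2]; see also the survey [8]. Least-squares solutions are known to result from Cimmino methods [10], from the cyclic method in the limit of vanishing relaxation [5], and from the mean of the randomized Kaczmarz iterates (see [11]). The last case corresponds to a constant $\tau$ in (I.7). Theorem 2 identifies all amalgamators with this property. The idea of composing random maps backwards until a stopping time is that of coupling from the past [15].

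The theorems are proved in Sections II–IV. Section V treats particular amalgamators, and Section VI returns to the algorithm of [3].

## II. PROOF OF THEOREM 1

For a Cimmino method, take $\Phi(x)=\frac12\sum_iw((i))\,d(x,C_i)^2$. Its gradient $x-\mathbf Px$ is 1-Lipschitz, so $\Phi(\mathbf Px)\le\Phi(x)-\frac12\|x-\mathbf Px\|^2$. This is a strict decrease outside $C$.

For $m=2$, take $\Phi(x)=d(x,C_1)+d(x,C_2)$. Let $x\notin C_1$, $p=P_1x$ and $q=P_2x$. Then

$$\Phi(p)=d(p,C_2)\le\|p-q\|\le\|p-x\|+\|x-q\|=\Phi(x).$$

Equality throughout would give $q=P_2p$ and $x\in[p,q]$, hence $P_1q=p$. Then $p\in\operatorname{Fix}(P_1\circ P_2)=C$, so $p=q=x$, a contradiction. By this argument and its symmetric version, every projection that moves a point strictly decreases $\Phi$. If $x\notin C$, some string contains such a projection, and the convexity of $\Phi$ completes the proof of (a).

For (b), we construct an inconsistent problem in the plane and then make it consistent by adding a coordinate.

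*Claim 1: Under the hypotheses of (b), there are sets $D_1,\dots,D_m\subseteq\mathbb R^2$, each a point or a closed half-plane and at least one a point, together with $y^*,z\in\mathbb R^2$ and $\kappa\in[0,1)$, such that:*

1. *the operator $F$ given by (I.1) for these sets is $\kappa$-Lipschitz, and $Fy=y^*+\kappa(y-y^*)$ for every $y$ common to the half-planes;*
2. *each half-plane contains $y^*$ in its interior, or contains both $y^*$ and $z$;*
3. *$\langle y^*-p,z-p\rangle<0$ whenever $D_i=\{p\}$.*

A string that involves a one-point set defines a constant map. Let $y^*$ be the weighted mean of these constants, and let $\kappa$ be the total weight of the other strings. Then property 1 holds, and it remains to choose the sets and $z$.

Some string ends with a pair $(a,b)$. Give all indices other than $a,b$ the same set, call them all $c$, and reduce the strings. Now there are three indices, all of which occur, and some string still ends with $(a,b)$.

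*Case 1: After a permutation of the names $a,b,c$, some string ends with $(a,b)$ and some string ends with $(c)$ or $(c,b)$.* Take

$$D_a=\{p\},\quad D_b=\mathbb R\times(-\infty,0],\quad D_c=\{p'\},\qquad p=(0,1),\quad p'=(1,-\ell),$$

with $\ell>0$. Then $y^*$ is a convex combination of $p$, $0$ and $p'$. The coefficients do not depend on $\ell$, and those of $0$ and $p'$ are positive. For large $\ell$, therefore, $y^*$ is interior to $D_b$. It is not on the line through $p$ and $p'$, so $y^*-p$ and $y^*-p'$ are linearly independent. Hence some $z$ satisfies property 3.

*Case 2: Case 1 does not apply.* No string ends with $(c)$ or $(c,b)$. None ends with $(c,a)$ either, since otherwise Case 1 would apply to the triple $(c,a,b)$. Thus, in each string containing $c$, its last occurrence is followed by at least two indices.

Choose unit vectors $n_a,n_b$ with $\langle n_a,n_b\rangle=\frac12$, and take

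$$D_a=\{y:\langle y,n_a\rangle\le0\},\quad D_b=\{y:\langle y,n_b\rangle\le0\},\quad D_c=\{p\},\quad p=n_a+n_b.$$

Projecting $p$ onto $D_a$ and then onto $D_b$ gives $q=\frac14n_b-\frac12n_a$. The opposite order gives $q'=\frac14n_a-\frac12n_b$. We have

$$\langle q,n_a\rangle=-\tfrac38,\qquad\langle q,n_b\rangle=0,\qquad\|q\|^2=\tfrac3{16},$$

and symmetrically for $q'$. Both points lie in $D_a\cap D_b$, so the remaining projections leave them fixed. Hence $y^*=\theta q+(1-\theta)q'$ with $\theta\in[0,1]$, and by symmetry we may assume $\theta>0$. Then $y^*$ is interior to $D_a$, while $y^*$ and $z=-\ell q$ belong to $D_b$. Since $\langle y^*-p,q\rangle\ge\frac38-\frac3{16}>0$, property 3 holds for large $\ell$. This proves Claim 1.

For $R>0$, define the polyhedra

$$C_i=\overline{\operatorname{conv}}\big((D_i\times[0,\infty))\cup\{(z,R)\}\big)\subseteq\mathbb R^3. \tag{II.1}$$

They have the common point $(z,R)$ and decrease as $R$ increases. Each $(y,s)\in C_i$ satisfies $s\ge0$ and $d(y,D_i)\le(s/R)\,d(z,D_i)$, so the intersection over all $R$ is $D_i\times[0,\infty)$. Projections onto a decreasing family of closed convex sets converge pointwise to the projection onto their nonempty intersection. By nonexpansiveness, it follows that

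$$\mathbf P^k(y,0)\to(F^ky,0)\qquad(R\to\infty) \tag{II.2}$$

for each $k$, uniformly for $y$ in compact sets. The distances to the sets converge as well.

Let $y'=y^*+\delta(z-y^*)$ with $\delta>0$ small. By property 2, $y'$ lies in all the half-planes, so $F^ky'=y^*+\kappa^k\delta(z-y^*)$. By property 3, the distance from $y^*+t(z-y^*)$ to each one-point set is positive and strictly decreasing for $0\le t\le\delta$. Thus $x'=(y',0)$ is infeasible and satisfies (I.4) when $R$ is large.

Let $\Pi_i$ be the projection onto $D_i$. By properties 2 and 3, there is a closed disc $B$ centered at $y^*$, missing the one-point sets, such that $\langle y-\Pi_iy,z-\Pi_iy\rangle\le0$ for all $y\in B$ and all $i$. Checking the variational inequality for the projection on the generators in (II.1), we obtain

$$P_i(y,s)=(\Pi_iy,s)\qquad(y\in B,\ s\ge0). \tag{II.3}$$

By property 1 and (II.2), for large $R$ the first two coordinates of $\mathbf P(y,0)$ define a continuous map of $B$ into itself. Let $y$ be a fixed point of this map, given by Brouwer's theorem, and put $x=(y,0)$. Then $\mathbf Px=(y,s)$ with $s\ge0$, and (II.3) gives both $x\notin C$ and (I.3).

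Finally, reflect all the sets in the horizontal plane at height $s/2$. The new problem is consistent, and its operator maps the infeasible point $(y,s)$ to $(y,0)$. By (II.3), each of these two points has the same $m$ projections in both problems. A function of a point and its projections cannot decrease strictly in both directions. □

## III. PROOFS OF THEOREMS 2 AND 3

For an affine problem, let $L_i$ be the linear subspace parallel to $C_i$, let $M_i$ be the orthogonal projector onto $L_i$, and put

$$Q_i=I-M_i,\qquad H=\sum_i\lambda_iQ_i,\qquad L=\bigcap_iL_i.$$

Write $M[u]$ and $\mathbf M$ for the linear parts of $P[u]$ and $\mathbf P$. The operator $\mathbf M$ is the identity on $L$ and leaves $L^\perp$ invariant. By the convergence theorem of [3], applied to the $L_i$, its spectral radius on $L^\perp$ is less than one.

The minimizers of $\operatorname{Res}_\lambda$ form a translate $x^*+L$, and

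$$\sum_i\lambda_i(x-P_ix)=H(x-x^*),\qquad \operatorname{Res}_\lambda(x)^2=\operatorname{Res}_\lambda(x^*)^2+\langle x-x^*,H(x-x^*)\rangle. \tag{III.1}$$

Every projection moves a point by a vector in $L^\perp$, and hence so does $\mathbf P$.

*Claim 2: The operator $\mathbf P$ fixes the minimizers of $\operatorname{Res}_\lambda$ in every affine problem if, and only if, $(\Omega,w)$ is $\lambda$-balanced.*

We have $P[u]x-P[iu]x=M[u](x-P_ix)$. Summing over the nonempty final segments $iu$ of a string, and then averaging over $\Omega$, gives

$$x-\mathbf Px=\sum_u\sum_{i\ne u_1}W(iu)\,M[u](x-P_ix). \tag{III.2}$$

If $i=u_1$, then $M[u](x-P_ix)=0$, because $x-P_ix\perp L_i$. For a balanced amalgamator, (III.2) therefore becomes

$$x-\mathbf Px=NH(x-x^*),\qquad N=\sum_u\nu(u)M[u], \tag{III.3}$$

and the minimizers are fixed.

Suppose that the amalgamator is not balanced. Then there are $i\ne j$ for which the numbers

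$$\gamma(v)=W(iv)/\lambda_i-W(jv)/\lambda_j,$$

defined for the strings $v$ that do not begin with $i$ or $j$, are not all zero. Let $u$ be a longest string with $\gamma(u)\ne0$, and let $r\ge0$ be its length.

In $\mathbb R^{r+1}$, with basis $e_0,\dots,e_r$, let $L_k^\perp$ be spanned by the vectors $e_{t-1}+e_t$ for which $u_t=k$, together with $e_0$ if $k\in\{i,j\}$. For each $k$ these vectors have disjoint supports. Put

$$C_i=L_i-e_0/\lambda_i,\qquad C_j=L_j+e_0/\lambda_j,\qquad C_k=L_k\quad(k\ne i,j).$$

The origin is a minimizer. Since $M_ie_0=M_je_0=0$, formula (III.2) reads

$$-\mathbf P0=\sum_v\gamma(v)M[v]e_0.$$

The operator $M_k$ preserves $\operatorname{span}(e_0,\dots,e_{t-1})$ unless $k=u_t$. In that case it maps this space into $\operatorname{span}(e_0,\dots,e_t)$, and the new $e_t$-coordinate is $-\frac12$ times the old $e_{t-1}$-coordinate. Among strings of length at most $r$, only $u$ therefore contributes to the $e_r$-coordinate of the sum. Its contribution is $(-\frac12)^r\gamma(u)\ne0$. Hence $\mathbf P0\ne0$, which proves Claim 2.

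*Claim 3: If an amalgamated operator never increases $\operatorname{Res}_\lambda$ on consistent affine problems, then it fixes the minimizers in every affine problem. The same holds with "affine problem" replaced throughout by "system of hyperplanes."*

Write $C_i=\{y:Q_iy=b_i\}$ with $b_i\in L_i^\perp$. The sets

$$C_i^R=\{(y,s)\in\mathbb R^{n+1}:Q_iy=(1-s/R)b_i\} \tag{III.4}$$

have the same codimensions as the $C_i$, and all contain $(0,R)$. In a basis of $L_i^\perp$, their equations converge as $R\to\infty$ to a system of full row rank defining $C_i\times\mathbb R$. The projections therefore converge too. Applying the hypothesis at $(x^*,0)$ and passing to the limit gives $\operatorname{Res}_\lambda(\mathbf Px^*)\le\operatorname{Res}_\lambda(x^*)$. Thus $\mathbf Px^*-x^*\in L\cap L^\perp$, which proves Claim 3.

*Proof of Theorem 2.* If (a) holds, then $\mathbf P^kx-x^*=\mathbf M^k(x-x^*)$ converges to an element of $L$, which gives (b). If (b) holds, the orbit of a minimizer $x^*$ stays in $x^*+L^\perp$, so its limit is $x^*$. This limit is a fixed point, and Claim 2 gives (a).

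If (c) holds, Claim 3 shows that $\mathbf P_\alpha=(1-\alpha)T+\alpha\mathbf P$ fixes the minimizers. So does $T$, hence so does $\mathbf P$, and (a) follows.

Conversely, assume (a), and put $g=H(x-x^*)$ and $N_\alpha=(1-\alpha)I+\alpha N$. By (III.1), (III.3) and $H\preceq I$,

$$\operatorname{Res}_\lambda(x)^2-\operatorname{Res}_\lambda(\mathbf P_\alpha x)^2\ge2\langle g,N_\alpha g\rangle-\|N_\alpha g\|^2=\|g\|^2-\alpha^2\|g-Ng\|^2.$$

This is nonnegative for $\alpha=1/(1+\sum_u\nu(u))$, which does not depend on the problem. □

*Proof of Theorem 3.* For a balanced amalgamator with strings of length at most two, $N$ is a linear combination of $I,M_1,\dots,M_m$, and so is symmetric. Then $H\mathbf M=H-HNH$ is symmetric as well. Thus $\mathbf M$ is self-adjoint on $L^\perp$ for the inner product $\langle\cdot,H\cdot\rangle$. Its norm for that inner product equals its spectral radius, which is less than one. By (III.1), this gives the asserted strict decrease.

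Conversely, suppose that $\mathbf P$ never increases $\operatorname{Res}_\lambda$ on consistent systems of hyperplanes. By Claim 3, it fixes the minimizers for every system of hyperplanes.

Assume that some string contains three indices, say $1,2,3$. In $\mathbb R^3$, take $C_1,C_2,C_3$ to be vertical planes and all other sets to be the horizontal plane, which we identify with $\mathbb C$. On this plane, $\mathbf P$ is the operator of the amalgamator obtained by deleting the other indices. Let $W'$ be the function $W$ of that amalgamator. It vanishes on strings with a repeated index, and it is positive on some string of length three.

Let the vertical planes have arbitrary unit normals $z_1,z_2,z_3\in\mathbb C$, and put

$$\rho_1=\operatorname{Im}(z_2/z_3),\qquad\rho_2=\operatorname{Im}(z_3/z_1),\qquad\rho_3=\operatorname{Im}(z_1/z_2).$$

Then $\sum_i\rho_iz_i=0$. Position the planes so that $-P_i0=\rho_iz_i/\lambda_i$. The origin is a minimizer, so (III.2) gives

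$$\sum_u\sum_{i\ne u_1}\frac{W'(iu)}{\lambda_i}\,\rho_i\,M[u]z_i=0. \tag{III.5}$$

Since $M_j\zeta=\frac12(\zeta-z_j^2\bar\zeta)$, for $\{i,j,k\}=\{1,2,3\}$ we have

$$M_jz_i=\frac12\Big(z_i-\frac{z_j^2}{z_i}\Big),\qquad M_kM_jz_i=\frac14\Big(z_i-\frac{z_j^2}{z_i}-\frac{z_k^2}{z_i}+\frac{z_k^2z_i}{z_j^2}\Big).$$

Also, $\rho_i$ is a nonzero constant times $z_j/z_k-z_k/z_j$. The left side of (III.5) is thus a Laurent polynomial that vanishes on the torus. The monomial $z_iz_j^{-3}z_k^3$ occurs only in the term belonging to the string $(i,j,k)$. Hence $W'$ vanishes on all strings of length three, a contradiction.

All strings therefore have length at most two. If the amalgamator were not balanced, the example in Claim 2 would have $r\le1$, and each of its sets would be a hyperplane or the whole space. Add a coordinate, replace each hyperplane by its product with $\mathbb R$, and replace each remaining set by $\mathbb R^{r+1}\times\{0\}$. This gives a system of hyperplanes with a minimizer that is not fixed, again a contradiction. □

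## IV. PROOF OF THEOREM 4

Both parts rest on ideas from the Rademacher–Menshov theory of orthogonal series [14]: dyadic decomposition for the upper bound, and a Hilbert matrix for the lower bound.

We also use the following maximal inequality (compare [12]). If $A$ is a linear contraction of a real or complex Hilbert space and the $\zeta_s$ are martingale differences, then

$$\mathbb E\sup_t\Big\|\sum_{s\le t}A^{t-s}\zeta_s\Big\|^2\le4\sum_s\mathbb E\|\zeta_s\|^2. \tag{IV.1}$$

Indeed, if $U$ is a unitary dilation of $A$, the norm on the left is at most $\|\sum_{s\le t}U^{-s}\zeta_s\|$, and Doob's inequality applies.

*Proof of (a).* We work in $L^\perp$, where $H$ is positive definite. By (III.1) and Claim 2, it suffices to show that $\|H^{1/2}\mathbf M^kH^{-1/2}\|=O(\log m)$. All implied constants in this part are absolute.

Run the procedure of Section I $k$ times in succession on one sequence of draws. The outputs are independent, so $\mathbf M^k=\mathbb E[M_{i_1}\cdots M_{i_\tau}]$, where $\tau$ is the total number of draws. For unit vectors $g,\xi_0$, define

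$$y_0=H^{1/2}\xi_0,\qquad y_t=M_{i_t}y_{t-1},\qquad\xi_t=H^{-1/2}y_t.$$

Then $\langle\xi_0,H^{1/2}\mathbf M^kH^{-1/2}g\rangle=\mathbb E\langle g,\xi_\tau\rangle$. It is enough to prove

$$\mathbb E\sup_t|\langle g,\xi_t\rangle|=O(\log m). \tag{IV.2}$$

With $S=I-H$, we have $\xi_t=S\xi_{t-1}+\eta_t$, where the $\eta_t=H^{-1/2}(H-Q_{i_t})y_{t-1}$ are martingale differences. The conditional covariance of $\eta_t$ is dominated by the conditional second moment of $H^{-1/2}Q_{i_t}y_{t-1}$. Put $t_0=m(m+1)$.

*Claim 4: For every vector $h$ and every $t$,*

$$\sum_{s\ge1}\mathbb E\langle h,\eta_s\rangle^2\le\|h\|^2,\qquad\mathbb E\|\xi_t\|^2\le m+1,\qquad\sum_{s>t_0}\mathbb E\|\eta_s\|^2\le1. \tag{IV.3}$$

The first estimate uses a covariance argument of the kind found in [13]. Let $a_t=\mathbb E\|y_t\|^2$. Since $a_t-a_{t+1}=\mathbb E\langle y_t,Hy_t\rangle$, the $a_t$ decay geometrically, and $Y=\sum_{t\ge0}\mathbb E\,y_ty_t^\top$ is finite. Let $\mu$ be its largest eigenvalue. The identity $Y-y_0y_0^\top=\frac1m\sum_iM_iYM_i$ gives

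$$HY+YH=y_0y_0^\top+\frac1m\sum_iQ_iYQ_i\preceq(1+\mu)H.$$

Testing this on an eigenvector for $\mu$ yields $2\mu\le1+\mu$. Hence $\frac1m\sum_iQ_iYQ_i\preceq H$, and the first estimate follows.

From $Q_i\preceq mH$ we get $\|H^{-1/2}Q_i\|^2\le m$, so $\mathbb E\|\eta_s\|^2\le m(a_{s-1}-a_s)$. Since $a_0\le1$ and $\|S\|\le1$, the second estimate follows by orthogonality.

Finally, $\|y_t\|^2=\langle H^{1/2}y_t,\xi_t\rangle$, so the Cauchy–Schwarz inequality gives $a_t^2\le(m+1)(a_t-a_{t+1})$. As long as the $a_t$ are nonzero, $1/a_{t+1}-1/a_t\ge1/(m+1)$. Thus $a_t\le(m+1)/t$, and the last sum in (IV.3) is at most $ma_{t_0}\le1$. This proves Claim 4.

We first bound the supremum in (IV.2) over $t\le t_1=(m+1)t_0$. Let $\varrho=1+1/t_1$, let $\Gamma$ be the boundary of the square with vertices $\pm\varrho,\pm\mathrm i\varrho$, and let $\Delta(z)$ be the distance from $z$ to $[0,1]$. Then

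$$\langle g,\xi_t\rangle=\langle g,S^t\xi_0\rangle+\frac1{2\pi\mathrm i}\oint_\Gamma\sum_{s\le t}z^{t-s}\zeta_s(z)\,dz,\qquad\zeta_s(z)=g^\top(zI-S)^{-1}\eta_s.$$

Applied to real and imaginary parts, (IV.3) gives $\sum_s\mathbb E|\zeta_s(z)|^2\le\Delta(z)^{-2}$. Use (IV.1) with $A=z/\varrho$ and the differences $\varrho^{-s}\zeta_s(z)$. Since $\varrho^{t_1}\le\mathrm e$,

$$\mathbb E\max_{t\le t_1}|\langle g,\xi_t\rangle|\le1+\frac{\mathrm e}\pi\oint_\Gamma\frac{|dz|}{\Delta(z)}=O(\log t_1)=O(\log m). \tag{IV.4}$$

For $t>t_1$, put $V=\xi_{t_0}$ and write

$$\xi_t=S^{t-t_0}V+\sum_{t_0<s\le t}S^{t-s}\eta_s.$$

By (IV.1) and (IV.3), the sum contributes at most $2$ to (IV.2). Let $E$ be the span of the eigenvectors of $H$ with eigenvalues at most $1/t_0$, and split $g=g'+g''$ with $g'\in E$ and $g''\perp E$. Since $\|S^{t-t_0}g''\|\le\mathrm e^{-m}$, the term $\langle g'',S^{t-t_0}V\rangle$ contributes at most $\mathrm e^{-m}\sqrt{m+1}\le1$. It remains to bound $\sup_{l\ge0}|\langle S^lg',V\rangle|$.

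For $h\in E$, expand the powers of $S=I-H$ in $\sum_{s\le t_0}\langle S^{t_0-s}h,\eta_s\rangle$ by the binomial theorem. By orthogonality and (IV.3), the terms containing $H^j$ have together an $L^2$-norm of at most $(t_0^j/j!)\|H^jh\|\le\|h\|/j!$. Consequently,

$$\big(\mathbb E\langle h,V\rangle^2\big)^{1/2}\le(1+\mathrm e)\|h\|\le4\|h\|\qquad(h\in E). \tag{IV.5}$$

Write $g'=\sum_jg_j$ as a sum of orthogonal eigenvectors of $S$, in order of decreasing eigenvalue. These eigenvalues lie in $[0,1]$, so summation by parts gives

$$\sup_l|\langle S^lg',V\rangle|\le\max_r|\langle g_1+\dots+g_r,V\rangle|.$$

Let $h:[0,1]\to E$ be the polygonal path that starts at $0$, traverses each $g_j$ at constant speed in time $\|g_j\|^2$, and is constant afterwards. By orthogonality, $\|h(\theta)-h(\theta')\|^2\le|\theta-\theta'|$.

Let $J=\lceil\log_2m\rceil$. Each interval $[0,\theta]$ consists of at most one dyadic interval of each length $2^{-j}$, $0\le j\le J$, and a remainder of length at most $2^{-J}$. By (IV.5), the largest absolute increment of $\langle h(\cdot),V\rangle$ over the $2^j$ dyadic intervals of length $2^{-j}$ has second moment at most $2^j\cdot16\cdot2^{-j}=16$. Therefore

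$$\mathbb E\sup_\theta|\langle h(\theta),V\rangle|\le4(J+1)+2^{-J/2}\,\mathbb E\|V\|\le4J+6.$$

Together with (IV.4), this proves (IV.2).

*Proof of (b).* For any nonnegative integers $k_1,\dots,k_m$, the operator

$$\mathbf P=\frac1m\sum_{j=1}^mP_j\circ T^{k_j} \tag{IV.6}$$

takes the form (I.1) on affine problems when the powers of $T$ are expanded. It fixes the minimizers of $\operatorname{Res}$, so its amalgamator is balanced by Claim 2.

Let $q=\lfloor m/4\rfloor$, and let $K$ be the $q\times q$ matrix with entries

$$K_{jl}=\frac1{\pi(l-j+\frac12)}.$$

It is a Toeplitz matrix formed from the Fourier coefficients of the unimodular function $\mathrm i\mathrm e^{-\mathrm i\theta/2}$ on $(0,2\pi)$, so $\|K\|\le1$. Let $B=(I-K^\top K)^{1/2}$. Stack $K,B,-K,-B$ and $m-4q$ zero rows, and divide by $\sqrt2$. The resulting columns $\varphi_1,\dots,\varphi_q\in\mathbb R^m$ are orthonormal and orthogonal to $\varphi_0=(1,\dots,1)^\top$.

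Put $\chi_j=\sum_{l=j}^q\varphi_l$, with $\chi_j=0$ for $j>q$. Then

$$\sigma:=\sum_{j=1}^m(\chi_j)_j=\frac1{\pi\sqrt2}\sum_{j=1}^q\sum_{r=0}^{q-j}\frac1{r+\frac12}\ge\frac{\log((q+1)!)}{\pi\sqrt2}. \tag{IV.7}$$

For $\varepsilon>0$, normalize the rows of the matrix with columns $\varepsilon^{l/2}\varphi_l$, $0\le l\le q$, and call the result $A$. Its columns are $\varepsilon^{l/2}\psi_l$, where $\psi_l\to\varphi_l$ as $\varepsilon\to0$. Let $C_j\subseteq\mathbb R^{q+1}$ be the hyperplane through the origin whose normal is the $j$th row of $A$. With $G=AA^\top=\sum_l\varepsilon^l\psi_l\psi_l^\top$, we have $0\preceq G\preceq mI$ and

$$\operatorname{Res}(x)=\|Ax\|,\qquad ATx=(I-G/m)Ax,\qquad AP_jx=Ax-(Ax)_jGe_j. \tag{IV.8}$$

Take $k_j=\lceil\varepsilon^{1/2-j}\rceil$ for $j\le q+1$, and $k_j=k_{q+1}$ for larger $j$. We keep $m$ fixed and let $\varepsilon\to0$. For $j\le q+1$, deleting the terms with $l\ge j$ from $G$ changes $(I-G/m)^{k_j}$ by $O(k_j\varepsilon^j)\to0$, since both matrices being raised to the power $k_j$ are contractions. The nonzero eigenvalues of the remaining sum are at least a positive constant times $\varepsilon^{j-1}$, and $k_j\varepsilon^{j-1}\to\infty$. Hence $(I-G/m)^{k_j}$ tends to the orthogonal projector onto $\{\varphi_0,\dots,\varphi_{j-1}\}^\perp$.

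Choose $x$ with $Ax=\psi_1+\dots+\psi_q$. Then $\operatorname{Res}(x)\to\sqrt q$ and $AT^{k_j}x\to\chi_j$ for all $j$. Since $Ge_j\to\varphi_0$, formulas (IV.6) and (IV.8) give

$$A\mathbf Px\to\frac1m\sum_j\chi_j-\frac\sigma m\varphi_0.$$

The two terms are orthogonal, so the limit of $\operatorname{Res}(\mathbf Px)/\operatorname{Res}(x)$ is at least $\sigma/\sqrt{mq}$. By (IV.7), this is at least an absolute positive constant times $\log m$. A sufficiently small $\varepsilon$ gives (b). □

## V. ILLUSTRATIONS

Three amalgamators are compared in [3, Section III]: the cyclic one, the one with the strings $(1),(2,1),\dots,(m,\dots,1)$, and the one with all $m!$ permutations. Each has a string of length $m$, and none repeats an index within a string. For $m\ge3$, Theorem 3 shows that each of them increases $\operatorname{Res}_\lambda$ at some point of a consistent system of hyperplanes, whatever the weights $\lambda$ and however strongly the method is underrelaxed. The symmetry of the third amalgamator does not help.

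The operators that pass the test of Theorem 3 are

$$\mathbf P=(1-\alpha)I+\sum_j\big(\alpha\lambda_j-\sigma_j(1-\lambda_j)\big)P_j+\sum_{i\ne j}\sigma_j\lambda_i\,P_j\circ P_i, \tag{V.1}$$

where $0<\alpha\le1$ and $0\le\sigma_j(1-\lambda_j)\le\alpha\lambda_j$. For equal weights, they include the uniform average over all ordered pairs of distinct indices.

For the cyclic method, the growth of the residual can be far larger than in Theorem 4. Let $m\ge3$, let $p_0,\dots,p_m=p_0$ be the consecutive vertices of a regular polygon inscribed in the unit circle, and let $C_i$ be the line through $p_i$ perpendicular to $p_i-p_{i-1}$. Then $P_ip_{i-1}=p_i$, so $p_0$ is fixed by the cyclic operator. Since $L=\{0\}$, every orbit converges to $p_0$. The lines have equally spaced normals and lie at distance $\sin(\pi/m)$ from the origin, so

$$\operatorname{Res}(0)^2=m\sin^2\frac\pi m,\qquad\operatorname{Res}(p_0)^2=\frac m2+m\sin^2\frac\pi m.$$

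The ratio of the two residuals exceeds $m/(\pi\sqrt2)$. For large $R$, the construction (III.4) therefore gives $m$ planes in $\mathbb R^3$ with a common point for which $\operatorname{Res}(\mathbf P^k0)>(m/5)\operatorname{Res}(0)$ for some $k$.

## VI. CONSEQUENCES FOR OPTIMIZATION IN TOMOGRAPHY

The procedure of [3, Section IV] tries the points $\mathbf P(x+\beta v)$, where $\|v\|\le1$ is determined by the objective function and $\beta$, initially $1$, is repeatedly halved. Acceptance requires a decrease of $\operatorname{Res}$, in addition to a condition on the objective. A test of the same kind appears in [4].

Suppose that $\operatorname{Res}(\mathbf Px)>\operatorname{Res}(x)$ at some point of a consistent problem. After a translation and a dilation, we may assume that $x=0$, that $\operatorname{Res}(0)$ exceeds the stopping tolerance, and that $\operatorname{Res}(\mathbf P0)>\operatorname{Res}(0)+\sqrt m$. Since $\operatorname{Res}\circ\mathbf P$ is $\sqrt m$-Lipschitz, every trial with $\beta\le1$ is rejected. The procedure then never completes its first iteration, whatever the objective. This does not affect the convergence theorem of [3], which involves no acceptance test.

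By Theorems 1 and 2, for $m\ge3$ such a problem exists for every amalgamator except the equally weighted, possibly underrelaxed, Cimmino methods. For hyperplanes and strings without repeated indices, it exists for every amalgamator except those in (V.1) with $\lambda_i=1/m$. For these exceptions, continuity shows that the residual test is passed at every infeasible point once $\beta$ is small enough.

For other amalgamators on consistent affine problems, one can test $\|x-\mathbf Px\|$ instead, at the cost of a further application of $\mathbf P$. Indeed, if $x\notin C$, then $x-\mathbf Px$ is a nonzero vector of $L^\perp$. The operator $\mathbf M$ strictly shortens such vectors, because some string contains a projection that moves them. Since $\mathbf Px-\mathbf P^2x=\mathbf M(x-\mathbf Px)$, this quantity decreases strictly.

## VII. SUMMARY

For three or more general convex sets, only the Cimmino methods have a strict descent function determined by a point and its projections. For affine sets, descent of a weighted residual requires balance, and balance is equivalent to convergence to weighted least-squares solutions. With equal weights, the worst growth of the residual under a balanced method on affine problems has order $\log m$. When strings do not repeat indices, we have listed all methods that never increase a weighted residual on consistent systems of hyperplanes. When repetitions are allowed, Theorem 4 shows that balance is not sufficient for large $m$, and we have not obtained an explicit list of the descent methods in that case.
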